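# Predictive Tails of Gaussian Process Survival Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the survival model of Fernández, Rivera and Teh, whose hazard is a parametric baseline multiplied by the sigmoid of a stationary Gaussian process. Its mean hazard is half the baseline, and we ask whether the predicted survival time has the corresponding tail. We take a Weibull baseline of shape $\alpha>1$ and fixed hyperparameters. The answer is no for every kernel with polynomial decay. This is sharp: for any prescribed rate of decay slower than every power, we construct a kernel for which the answer is yes. If the spectral density is positive exactly on a band $a<|\xi|<b$, the predictive cumulative hazard is asymptotically a fraction $a/(a+b)$ of the baseline one, instead of $1/2$. For non-negative integrable kernels, such as the squared exponential, it grows only like $t\log^2t$, with an explicit constant. The same asymptotics hold after conditioning on any fixed finite data set.

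## 1 Introduction

Survival studies often end before all subjects have failed, so predictions at late times rest on the prior. A semiparametric model lets an expert supply this information through a baseline hazard. A Bayesian prediction, however, averages the survival function, and at late times this average is dominated by the hazards that are unusually small. The effect is familiar from frailty models [1]. It is therefore important to know how much of the baseline remains in the prediction.

Fernández, Rivera and Teh [2] model the hazard as $\lambda_0(t)\sigma(l(t))$, where $\sigma$ is the sigmoid and $l$ is a stationary Gaussian process with kernel $\kappa$. The mean hazard is $\lambda_0/2$, and in this sense the prior is centred on a parametric model. Their Proposition 1 states that the random survival function tends to zero when $\int_0^t\kappa=o(t)$ and $\lambda_0(t)\ge Kt^{\alpha-1}$ for $t\ge1$. Its proof gives almost sure bounds of the form $e^{-ct^\alpha}$ along a sequence of times. Posterior consistency, for a constant baseline, was studied in [3]. To our knowledge, the tail of the predictive distribution has not been determined.

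There is a large literature on related rare events. The lower tail of $\int e^{l}$ over a fixed compact set is obtained in [4] for non-negative kernels. The probability that a stationary field stays positive on a growing domain is computed in [5] under a spectral singularity. Both works shift the mean of the process, a standard device that we also use. Closest in spirit is [6], where the edges of the spectrum are shown to be thresholds for large deviations of the number of zeros. Our shifts imitate sums of pure waves, as theirs imitate a single wave.

We also draw on harmonic analysis. A non-zero real trigonometric polynomial with frequencies between $m$ and $n$ is positive on at least a fraction $m/(m+n)$ of its period. This sharp bound is due to Babenko [7] for $m=1$ and to Yudin [8] in general, and Ulanovskii [9] extended it to Fourier integrals. Ismailov [10] gives a proof by counting the positive eigenvalues of a matrix, which we adapt to the sigmoid. Lastly, Rudin [11] and Körner [12] constructed measures with decaying Fourier transform on rationally independent sets, and Körner [13] studied the algebraic relations that fast decay forces on a support. These ideas underlie our first proposition.

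In this paper we determine how far the centring of [2] extends to predictions, for Weibull baselines with increasing hazard. Our main result is that polynomial decay of the kernel always destroys it, while any prescribed subpolynomial decay is compatible with it. We also find the exact loss for band-limited kernels and for non-negative integrable kernels. The main tool is a pair of bounds that reduce the predictive tail to an extremal problem for trigonometric polynomials.

## 2 Model

Let $l$ be a zero-mean stationary Gaussian process on $\mathbb R$ with continuous paths and kernel
$$\kappa(t)=\int e^{i\xi t}\mu(d\xi),\qquad \kappa(0)>0 .$$
The finite symmetric measure $\mu$ is its spectral measure. As in [2], we take $\sigma(x)=(1+e^{-x})^{-1}$ and
$$\lambda_0(t)=2\beta t^{\alpha-1},\qquad \Lambda_0(t)=\int_0^t\lambda_0(s)\,ds,\qquad S(t)=\exp\Big(-\int_0^t\lambda_0(s)\sigma(l(s))\,ds\Big).$$
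The kernel and the parameters $\alpha$ and $\beta>0$ are fixed. **We assume $\alpha>1$ unless stated otherwise.**

A survival time $T$ drawn from the model has $\mathbf P(T>t)=\mathbf E S(t)$. We study the *predictive cumulative hazard*
$$H(t)=-\log \mathbf E S(t).$$
Since $\mathbf E\sigma(l(s))=1/2$, Jensen's inequality gives $0\le H\le\Lambda_0/2$. We say that $\kappa$ *preserves the baseline tail* if $H(t)/\Lambda_0(t)\to1/2$ as $t\to\infty$.

For individual paths the analogous property is automatic. If $\kappa(t)\to0$, then $l$ is ergodic and $-\log S(t)/\Lambda_0(t)\to1/2$ almost surely. For $\alpha<1$, every integrable kernel also preserves the baseline tail (see appendix C).

## 3 Predictive tails

### 3.1 Decay of the kernel

The next proposition, proved in appendix A, locates the threshold.

**Proposition 1.**

1. *If $\kappa\in L^p(\mathbb R)$ for some $p<\infty$, in particular if $\kappa(t)=O(t^{-\gamma})$ for some $\gamma>0$, then*
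$$\limsup_{t\to\infty}\frac{H(t)}{\Lambda_0(t)}<\frac12 .$$
2. *Let $\phi:[0,\infty)\to(0,1]$ be non-increasing, with $t^\gamma\phi(t)\to\infty$ for every $\gamma>0$. There is a kernel with compactly supported spectral measure and $|\kappa(t)|\le\phi(|t|)$ that preserves the baseline tail for all $\alpha>1$ and $\beta>0$.*

Note that the kernels in part 1 satisfy the condition $\int_0^t\kappa=o(t)$ of [2], and so do those in part 2 when $\phi\to0$.

### 3.2 Band-limited kernels

When the spectrum fills a band, the loss depends only on the ratio of its edges. We read $a/(a+b)$ as $0$ if $b=\infty$.

**Proposition 2.**

1. *If $\mu$ is supported on $\{a\le|\xi|\le b\}$, where $0<a\le b<\infty$, then $\liminf H/\Lambda_0\ge a/(a+b)$.*
2. *If the absolutely continuous part of $\mu$ has positive density almost everywhere on $(a,b)$, where $0\le a<b\le\infty$, then $\limsup H/\Lambda_0\le a/(a+b)$.*

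*In particular, if $\mu$ has a density that is positive on $\{a<|\xi|<b\}$ and zero elsewhere, then*
$$\lim_{t\to\infty}\frac{H(t)}{\Lambda_0(t)}=\frac a{a+b}.$$

A smooth density on a narrow band gives a rapidly decaying kernel whose limit is as close to $1/2$ as we like. Hence the bound $1/2$ in proposition 1.1 cannot be lowered.

### 3.3 Non-negative kernels

For the usual kernels, even the order of growth of the baseline is lost.

**Proposition 3.** *If $\kappa\ge0$ and $I=\int_{\mathbb R}\kappa<\infty$, then*
$$H(t)\sim\frac{(\alpha-1)^2}{2I}\,t\log^2t .$$

### 3.4 Adding covariates and censoring

Following [2], let $l(t,X)=l_0(t)+\sum_{j=1}^dX_jl_j(t)$, where the $l_j$ are independent processes as in section 2, with kernels $\kappa_j$. For a fixed covariate $X$, the kernel is $\kappa_X=\kappa_0+\sum_jX_j^2\kappa_j$. We write $S_X$ for the corresponding survival function.

Consider a fixed finite data set. Each observation is a positive time, a right-censored time, or a bounded interval of positive length. The last case includes left censoring, and censoring is non-informative. Put
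$$H_{\rm post}(t\mid X)=-\log\mathbf E[S_X(t)\mid\text{data}].$$

**Proposition 4.** *Propositions 1, 2 and 3 remain true with $H_{\rm post}(\cdot\mid X)$ in place of $H$ and $\kappa_X$ in place of $\kappa$.*

## 4 Approximation scheme

We now compare the paths that dominate $\mathbf ES(t)$ with trigonometric polynomials. By this we mean real functions of the form $q(s)=\sum_jc_je^{i\xi_js}$, with finitely many frequencies $\xi_j\in\mathbb R$. We write $M[f]=\lim_{t\to\infty}t^{-1}\int_0^tf$, which exists when $f$ is a continuous function of such a polynomial. We also put $\bar\sigma(x)=\mathbf E\sigma(x+l(0))$. Both $\sigma$ and $\bar\sigma$ are 1-Lipschitz.

Let $Z$ belong to the closed real linear span of $l$, and put $h(s)=\mathbf E[Zl(s)]$. Under the probability $d\mathbf Q=e^{Z-\operatorname{Var}(Z)/2}d\mathbf P$, the process $l$ has mean $h$ and kernel $\kappa$, and $Z$ has mean $\operatorname{Var}(Z)$. Applying Jensen's inequality to $\mathbf ES(t)=\mathbf E_{\mathbf Q}[S(t)e^{-Z+\operatorname{Var}(Z)/2}]$ gives
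$$H(t)\le\frac12\operatorname{Var}(Z)+\int_0^t\lambda_0(s)\bar\sigma(h(s))\,ds. \tag{1}$$

Call $\xi$ *regular* if $\liminf_{r\downarrow0}\mu([\xi-r,\xi+r])/r>0$. The regular points form a symmetric Borel set.

**Proposition 5.**

1. *If all frequencies of the trigonometric polynomial $q$ are regular, then $\limsup H/\Lambda_0\le M[\bar\sigma(q)]$.*
2. *Let $U$ be a bounded symmetric open set containing the support of $\mu$. If $M[\sigma(q)]\ge\theta$ for every periodic trigonometric polynomial $q$ with frequencies in $U$, then $\liminf H/\Lambda_0\ge\theta$.*

*Proof of part 1.* Write $q(s)=\sum_jc_je^{i\xi_js}$, and put
$$r=t^{-(1+\alpha)/2},\qquad J_j=[\xi_j-r,\xi_j+r],\qquad g=\sum_j\frac{c_j\mathbf 1_{J_j}}{\mu(J_j)} .$$
The map $l(s)\mapsto e^{i\xi s}$ extends to an isometry from the closed complex span of $l$ onto $L^2(\mu)$. Let $Z$ be the real part of the variable that corresponds to $\bar g$. By regularity,
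$$\operatorname{Var}(Z)\le\|g\|_{L^2(\mu)}^2=O(1/r)=o(t^\alpha).$$
Moreover, $h(s)=\operatorname{Re}\int e^{i\xi s}g(\xi)\mu(d\xi)$, so $|h-q|\le rt\sum_j|c_j|\to0$ uniformly on $[0,t]$. Integration by parts gives $\int_0^t\lambda_0\bar\sigma(q)=(M[\bar\sigma(q)]+o(1))\Lambda_0(t)$. The claim follows from (1).

*Proof of part 2.* We may assume $\theta>0$. Fix $0<\varepsilon<\theta$ and an integer $J\ge2$, and put $L=t/J$ and $L'=(1+\varepsilon)L$. Choose a smooth $w$ that equals $1$ on $[0,1]$ and is supported in $(-\varepsilon/2,1+\varepsilon/2)$.

Expand $w(s/L)l(s)$ in a Fourier series on $[-\varepsilon L/2,L+\varepsilon L/2]$, an interval of length $L'$. For every $n$, its coefficient at $\omega\in(2\pi/L')\mathbb Z$ satisfies
$$\mathbf E|c_\omega|^2=\frac{L^2}{L'^2}\int|\hat w(L(\omega-\xi))|^2\mu(d\xi)\le C_n\big(L\operatorname{dist}(\omega,\operatorname{supp}\mu)\big)^{-2n}.$$
For $\omega\notin U$ this distance is at least $c(1+|\omega|)$. Hence, for $n\ge2$,
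$$\sum_{\omega\notin U}(\mathbf E|c_\omega|^2)^{1/2}=O(L^{1-n}).$$
The series thus converges absolutely almost surely, and $l=q+R$ on $[0,L]$. Here $q$ collects the frequencies in $U$, and $R(s)$ is zero-mean Gaussian with standard deviation $O(L^{1-n})$, uniformly in $s$. The hypothesis applies to every realisation of $q$, so
$$\int_0^L\sigma(l)\ge\theta L'-(L'-L)-\int_0^L|R|\ge(\theta-\varepsilon)L-\int_0^L|R| .$$

Repeat this on each block $[jL,(j+1)L)$, and let $R$ denote the remainder on all of $[0,t)$. As $\lambda_0$ is increasing and $L\sum_{j=0}^{J-1}\lambda_0(jL)\ge\Lambda_0(t-L)$, we get
$$\int_0^t\lambda_0\sigma(l)\ge(\theta-\varepsilon)(1-1/J)^\alpha\Lambda_0(t)-\lambda_0(t)\int_0^t|R| .$$
Take $n\ge\alpha+1$. By Jensen's inequality in the variable $s$,
$$\mathbf E\exp\Big(\lambda_0(t)\int_0^t|R|\Big)\le\sup_s\mathbf Ee^{t\lambda_0(t)|R(s)|}\le2\exp\big(O(t^{2\alpha+2-2n})\big)=O(1).$$
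Therefore $\liminf H/\Lambda_0\ge(\theta-\varepsilon)(1-1/J)^\alpha$. Let $J\to\infty$ and $\varepsilon\to0$. ∎

## 5 Examples

**Squared exponential kernel.** For $\kappa(t)=ve^{-t^2/(2\ell^2)}$, the family used in [2], proposition 3 gives
$$H(t)\sim\frac{(\alpha-1)^2}{2\sqrt{2\pi}\,v\ell}\,t\log^2t .$$
The scale $\beta$ has disappeared, and the shape $\alpha$ affects only the constant. Suppose there is one treatment covariate $X\in\{0,1\}$, and $\kappa_0=\kappa_1=\kappa$. By proposition 4, $H_{\rm post}(t\mid1)/H_{\rm post}(t\mid0)\to1/2$, whatever the data. Far enough in the tail, the model favours the group that happens to be coded as $1$.

**Filtered kernels.** One might try to prevent long periods of low hazard by deleting the frequencies $|\xi|<a$ from the squared exponential kernel. Proposition 2.2 with $b=\infty$ shows that $H=o(\Lambda_0)$ still holds. Deleting the frequencies $|\xi|>2a$ as well gives $H\sim\Lambda_0/3$.

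**Random Fourier features.** To speed up inference, [2] replaces $l$ by $\sum_{j=1}^m(a_j\cos s_jt+b_j\sin s_jt)$, with independent Gaussian coefficients and frequencies. Condition on the frequencies, which are almost surely rationally independent. For every $k$, the numbers $|s_1|,\dots,|s_m|$ then satisfy condition (2) of appendix A with some $\rho>0$. Lemma 1 and proposition 5.2 give $H\sim\Lambda_0/2$. Thus, given its frequencies, the approximation has predictive cumulative hazard of order $t^\alpha$ for every finite $m$, while that of the exact model has order $t\log^2t$.

## 6 Discussion

For Weibull baselines with $\alpha>1$, the centring of [2] carries over to the predictive tail for some kernels with subpolynomial decay, and for none with polynomial decay. Band-limited kernels keep the order of growth of the baseline, at the price of a known constant.

Our results concern large times, with the data and hyperparameters fixed. They do not cover the exponential baseline $\alpha=1$ or the hyperpriors used in the experiments of [2]. It would be interesting to know when the two bounds of proposition 5 agree for spectra made of several bands.

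## A Proof of proposition 1

*Proof of part 1.* We first find an odd number of regular frequencies that add up to zero.

The derivative of Lebesgue measure with respect to $\mu$ exists and is finite $\mu$-almost everywhere [14, Theorem 2.12]. So $\mu$-almost every point is regular. Choose a compact symmetric set $K$ of regular points with $\mu(K)>0$, and write $K_n$ for the $n$-fold sum $K+\dots+K$.

Take an integer $n\ge p/2$. Since $\kappa$ is bounded, $\kappa^n\in L^2$, and so the convolution power $\mu^{*n}$ has a density. As $\mu^{*n}(K_n)\ge\mu(K)^n>0$, the set $K_n$ has positive Lebesgue measure. By Steinhaus's theorem, $K_{2n}=K_n-K_n$ contains an interval around zero. For large $j$, the set $K_{2nj}$ therefore contains $-K$. We obtain regular points $\xi_1,\dots,\xi_k$ with sum zero, where $k=2nj+1$ is odd.

Put $q(s)=\sum_{i=1}^k\cos(\xi_is)$. The number $2^dM[q^d]$ counts the choices of indices and signs for which $\pm\xi_{i_1}\pm\dots\pm\xi_{i_d}=0$. It is positive for $d=k$. It is also positive for every odd $d>k$, because we can append pairs $\xi_1-\xi_1$.

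The function $\bar\sigma$ is the convolution of a bounded function with a Gaussian density, so it is entire. On $\mathbb R$, the function $\bar\sigma-1/2$ is odd, bounded and non-constant, hence not a polynomial. Thus $\bar\sigma(x)=1/2+\sum_{d\text{ odd}}\psi_dx^d$, with infinitely many $\psi_d\ne0$. It follows that
$$M[\bar\sigma(cq)]-\frac12=\sum_{d\text{ odd}}\psi_dM[q^d]\,c^d$$
is an odd function of $c$ that is not identically zero. It is negative for some real $c$, and we apply proposition 5.1 to $cq$. ∎

*Proof of part 2.* We build a spectrum that, at infinitely many scales, consists of tiny clusters whose centres $\xi_1,\dots,\xi_N$ satisfy
$$\Big|\sum_{j=1}^Nn_j\xi_j\Big|\ge\rho\quad\text{for all }n\in\mathbb Z^N\text{ with }0<\sum_j|n_j|\le k. \tag{2}$$

Let $\nu_0$ and $\chi$ be smooth probability densities supported on $[2,3]$ and $[-1/2,1/2]$, respectively, and put $\delta_0=1$. Given the smooth density $\nu_{k-1}$, choose a large integer $N=N_k\ge k$ and set
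$$\rho_k=N^{-k-1},\qquad\delta_k=N^{-k-2}\le\delta_{k-1}/2 .$$
Draw $\xi_1,\dots,\xi_N$ independently from $\nu_{k-1}$, and let $e$ be their empirical measure. Let $\nu_k$ be the convolution of $e$ with $\delta_k^{-1}\chi(\cdot/\delta_k)$. All these measures are supported in $[1,4]$.

Two properties hold with probability tending to one as $N\to\infty$.

- Condition (2) holds with $\rho=\rho_k$. There are at most $(2N+1)^k$ vectors $n$, and each fails with probability at most $2\rho_k\|\nu_{k-1}\|_\infty$.
- We have $|\hat e(t)-\hat\nu_{k-1}(t)|\le N^{-1/3}$ for all $|t|\le\delta_k^{-2}$. Both transforms are 4-Lipschitz, so it suffices to apply Hoeffding's inequality on a grid of mesh $1/N$, which has polynomially many points.

Fix a sample with both properties, and write
$$\hat\nu_k(t)-\hat\nu_{k-1}(t)=\big(\hat e(t)-\hat\nu_{k-1}(t)\big)\hat\chi(\delta_kt)+\hat\nu_{k-1}(t)\big(\hat\chi(\delta_kt)-1\big).$$
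For $|t|\le N^{2k+4}=\delta_k^{-2}$, the first term is at most $N^{-1/3}$ in modulus. For larger $|t|$, it is at most $C/(\delta_k|t|)\le C|t|^{-1/2}$. The second term is at most $\delta_k|t\hat\nu_{k-1}(t)|\le C_k\delta_k/(1+|t|)$, where $C_k$ does not depend on $N$. Since $\phi$ is non-increasing and decays more slowly than every power, we can take $N$ so large that
$$|\hat\nu_k(t)-\hat\nu_{k-1}(t)|\le2^{-k}\phi(|t|)\quad\text{for all }t .$$

Hence $\nu_k$ converges weakly to a probability measure $\nu$ with $|\hat\nu(t)|\le|\hat\nu_0(t)|+\phi(|t|)\le C\phi(|t|)$. Define
$$\kappa(t)=C^{-1}\int\cos(\xi t)\,\nu(d\xi).$$
Then $|\kappa(t)|\le\phi(|t|)$. The spectrum is compact, so the process has continuous paths.

For every $k$, the support of $\nu$ lies within distance $\sum_{i\ge k}\delta_i/2\le\delta_k$ of the points chosen at step $k$. Also $\sqrt{N_k}\,\delta_k/\rho_k=N_k^{-1/2}\to0$. Given $\varepsilon>0$, lemma 1 below therefore applies to these points when $k$ is large. Proposition 5.2 gives $\liminf H/\Lambda_0\ge1/2-\varepsilon$, for all $\alpha>1$ and $\beta>0$. Since $H\le\Lambda_0/2$, the proof is complete. ∎

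**Lemma 1.** *For every $\varepsilon>0$ there are an integer $k$ and a constant $c>0$ with the following property. Let $\xi_1,\dots,\xi_N>0$ satisfy (2), and let $0<\delta\le c\rho/\sqrt N$. Then $M[\sigma(q)]\ge1/2-\varepsilon$ for every periodic trigonometric polynomial $q$ with frequencies in $\pm\bigcup_j(\xi_j-2\delta,\xi_j+2\delta)$.*

*Proof.* Take $k$ and $\eta$ from lemma 2 below, applied with $\varepsilon/2$, and require $c\le1/(2k)$. Then $\xi_j\ge\rho\ge2\delta$, so zero is not a frequency of $q$.

Let $L$ be a period of $q$ so large that $2\pi/L\le\delta$. Choose $\omega_j\in(2\pi/L)\mathbb Z$ with $|\omega_j-\xi_j|\le\delta$. Since $k\delta\le\rho/2$, the $\omega_j$ satisfy (2) with $\rho/2$ in place of $\rho$. Grouping the positive frequencies of $q$, we write
$$q(s)=\operatorname{Re}\sum_{j=1}^Nz_j(s)e^{i\omega_js},$$
where each $z_j$ is an $L$-periodic complex trigonometric polynomial with frequencies in $[-3\delta,3\delta]$. Let $V(s)$ be the unit vector in the direction of $(1,z_1(s),\dots,z_N(s))\in\mathbb R\times\mathbb C^N=\mathbb R^{2N+1}$.

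We first show that $V$ moves slowly on average, however large the coefficients of $q$ are. By Crofton's formula [15], the length of a smooth curve on the unit sphere is $\pi$ times the expected number of zeros of $\langle G,V(s)\rangle$, where $G$ is a standard Gaussian vector. Here these are the zeros of an almost surely non-zero trigonometric polynomial with frequencies in $[-3\delta,3\delta]$. There are at most $3\delta L/\pi$ of them per period. Hence $\int_0^L\|V'\|\le3\delta L$, and
$$\frac1L\int_0^L\|V(s+u)-V(s)\|\,ds\le3\delta|u|\qquad\text{for all }u\in\mathbb R. \tag{3}$$

Let $W$ have density proportional to $(\sin(x/4)/x)^4$. Then $\mathbf E|W|<\infty$, and the characteristic function of $W$ vanishes outside $(-1,1)$. Put $u=2W/\rho$. For each fixed $s$, the variables $\zeta_j=e^{i\omega_j(s+u)}$ satisfy the hypothesis of lemma 2.

Let $Y$ be an independent variable with distribution function $\sigma$, so that $\sigma(x)=\mathbf P(Y+x>0)$. Put $\Gamma(v)=v_0Y+\operatorname{Re}\sum_jv_j\zeta_j$. Then $Y+q(s+u)$ is a positive multiple of $\Gamma(V(s+u))$, and $|\Gamma(v)-\Gamma(v')|\le\sqrt{Y^2+N}\,\|v-v'\|$. By Markov's inequality,
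$$\mathbf E\sigma(q(s+u))\ge\mathbf P\big(\Gamma(V(s))>\eta\big)-\eta^{-1}\mathbf E\Big[\sqrt{Y^2+N}\,\|V(s+u)-V(s)\|\Big].$$
Average over $s\in[0,L]$. The left side becomes $M[\sigma(q)]$, so lemma 2 and (3) give
$$M[\sigma(q)]\ge\frac12-\frac\varepsilon2-\frac{6\delta}{\eta\rho}\sqrt{\mathbf EY^2+N}\;\mathbf E|W| .$$
The last term is at most $6c\eta^{-1}\sqrt{\mathbf EY^2+1}\,\mathbf E|W|$, which is below $\varepsilon/2$ for small $c$. ∎

The next lemma is a qualitative variant of the principle that bounded independence fools halfspaces [16].

**Lemma 2.** *For every $\varepsilon>0$ there are an integer $k$ and $\eta>0$ such that the following holds for all $N$. Let $\zeta_1,\dots,\zeta_N$ be random variables of modulus one with $\mathbf E\prod_j\zeta_j^{n_j}=0$ for all integer vectors with $0<\sum_j|n_j|\le k$. Let $Y$ be independent of them, with distribution function $\sigma$. Then every unit vector $v\in\mathbb R\times\mathbb C^N$ satisfies*
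$$\mathbf P\Big(v_0Y+\operatorname{Re}\sum_jv_j\zeta_j>\eta\Big)\ge\frac12-\varepsilon .$$

*Proof.* Suppose not. For every even $k$, take a counterexample with $\eta=1/k$. Let $A_k=\operatorname{Re}\sum_jv_j\zeta_j$. Let $A_k^*$ be the same sum with the $\zeta_j$ replaced by independent uniform points on the circle, also independent of $Y$.

The moments of $A_k$ and $A_k^*$ agree up to order $k$. The summands of $A_k^*$ are independent, symmetric and bounded by $|v_j|$, so Khintchine's inequality gives $\mathbf E(A_k^*)^k\le(k-1)!!$. By Taylor's formula, the two characteristic functions at $x$ differ by at most $2|x|^k/k!!$, which tends to zero.

The variables $v_0Y+A_k^*$ are symmetric and have bounded variance. Along a subsequence they converge in law to a symmetric limit, and $v_0Y+A_k$ has the same limit.

This limit has no atoms. If $\max_{j\ge0}|v_j|\to0$, it is $\mathcal N(0,1/2)$ by the Lindeberg theorem. Otherwise, along a further subsequence, one summand converges in law to a non-zero multiple of $Y$ or of the cosine of a uniform angle, and the sum of the others also converges. The limit is then a convolution with an atomless law.

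Therefore $\mathbf P(v_0Y+A_k>1/k)\to1/2$ along the subsequence, a contradiction. ∎

## B Proof of proposition 2

*Proof of part 1.* Fix $0<\eta<a$ and let $U=\{a-\eta<|\xi|<b+\eta\}$. Rescale a non-zero periodic polynomial with frequencies in $U$ to have period $2\pi$. Its smallest and largest positive frequencies $m$ and $n$ satisfy $m/n\ge(a-\eta)/(b+\eta)$. By lemma 3 below, proposition 5.2 applies with $\theta=(a-\eta)/(a+b)$. Let $\eta\to0$. ∎

*Proof of part 2.* Choose integers $1\le m<n$ with $n/m<b/a$, reading $b/a=\infty$ if $a=0$ or $b=\infty$. We construct a polynomial that attains Yudin's bound [8]. Put $N=m+n$, $x_j=2\pi j/N$ and
$$q(x)=-\frac{1-\cos Nx}{\prod_{j=0}^{2m-1}\sin\big((x-x_j)/2\big)} .$$
The numerator has degree $N$ and a double zero at every $x_j$. The denominator is a trigonometric polynomial of degree $m$, with simple zeros at $x_0,\dots,x_{2m-1}$. So $q$ is a trigonometric polynomial of degree $n$ that vanishes at every $x_j$.

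For $|k|<m$ and $r\ne0$ we have $|k+rN|>n$. Hence
$$0=\frac1N\sum_{j=0}^{N-1}q(x_j)e^{-ikx_j}=\sum_{r\in\mathbb Z}\hat q(k+rN)=\hat q(k).$$
Thus all frequencies of $q$ satisfy $m\le|k|\le n$. On $[0,2\pi]$, the polynomial is positive on the $m$ arcs $(x_{2i},x_{2i+1})$, $0\le i<m$, and negative almost everywhere else.

By Lebesgue's differentiation theorem, almost every point of $(a,b)$ is regular. So there is $\omega\in(a/m,b/n)$ such that $m\omega,(m+1)\omega,\dots,n\omega$ are all regular. Apply proposition 5.1 to $cq(\omega s)$ and let $c\to\infty$. Dominated convergence gives $\limsup H/\Lambda_0\le m/(m+n)$. Finally, let $n/m\to b/a$. ∎

**Lemma 3.** *If $q(x)=\sum_{m\le|k|\le n}c_ke^{ikx}$ is real, where $1\le m\le n$ are integers, then $M[\sigma(q)]\ge m/(m+n)$.*

*Proof.* Put $N=m+n$, fix $x$, and let $y_j=q(x+2\pi j/N)$ for $0\le j<N$. These numbers are the eigenvalues of the Hermitian matrix
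$$A_{uv}=\frac1N\sum_{j=0}^{N-1}y_je^{2\pi ij(u-v)/N}=\sum_{k\equiv v-u\ (\mathrm{mod}\ N)}c_ke^{ikx},\qquad0\le u,v<N .$$
If $|u-v|<m$, the last sum is empty. The leading $2m\times2m$ block of $A$ therefore has the form $\begin{pmatrix}0&B\\B^*&0\end{pmatrix}$, and its eigenvalues come in pairs $\pm s_1,\dots,\pm s_m$.

By Cauchy's interlacing theorem, for $i\le2m$ the $i$-th largest eigenvalue of $A$ is at least the $i$-th largest eigenvalue of the block. Since $\sigma$ is positive and increasing,
$$\sum_{j=0}^{N-1}\sigma(y_j)\ge\sum_{i=1}^m\big(\sigma(s_i)+\sigma(-s_i)\big)=m .$$
Averaging over $x$ gives the result. ∎

## C Proof of proposition 3

*Proof.* Put $y=(\alpha-1)\log t$. For the upper bound, let
$$I_t=\int_{-\sqrt t}^{\sqrt t}\kappa(s)\,ds,\qquad Z=-\frac y{I_t}\int_{-\sqrt t}^{t+\sqrt t}l(s)\,ds .$$
Since $\kappa\ge0$, we have $h\le-y$ on $[0,t]$ and $\operatorname{Var}(Z)\le y^2(t+2\sqrt t)I/I_t^2$. Also $\bar\sigma(x)\le e^{x+\kappa(0)/2}$ and $e^{-y}\Lambda_0(t)=O(t)$. As $I_t\to I$, inequality (1) gives
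$$H(t)\le(1+o(1))\frac{ty^2}{2I}.$$

For the lower bound we use Gaussian concentration [17, Theorem 5.5]. The covariance operator of $l$ on $L^2[0,t]$ has norm at most $\|\kappa\|_1$. By the Karhunen–Loève expansion, every $B$-Lipschitz functional $F$ on $L^2[0,t]$ thus satisfies
$$\log\mathbf Ee^{rF(l)}\le r\,\mathbf EF(l)+\tfrac12r^2B^2\|\kappa\|_1,\qquad r\in\mathbb R. \tag{4}$$
Take $F(l)=\int_0^t\log(1+e^{-l(s)})\,ds$, for which $B=\sqrt t$ and $\mathbf EF(l)=O(t)$. For $r>0$, the inequality $x\ge r\log(x/r)$ gives
$$\int_0^t\lambda_0\sigma(l)\ge r\int_0^t\log\frac{\lambda_0(s)}r\,ds-rF(l).$$
Since $\int_0^t\log\lambda_0=ty+O(t)$, it follows from (4) that
$$H(t)\ge rt(y-\log r-C)-\tfrac12r^2tI .$$
The choice $r=y/I$ yields $H(t)\ge ty^2/(2I)-O(ty\log y)$. ∎

Inequality (4) also proves the claim in section 2 about $\alpha<1$. Apply it to $F(l)=\int_1^t\lambda_0\sigma(l)$, with $r=-1$ and $B^2=\int_1^t\lambda_0^2=o(t^\alpha)$. For any integrable kernel this gives $H(t)\ge\Lambda_0(t)/2-o(t^\alpha)$.

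## D Proof of proposition 4

*Proof.* Let $\tau$ exceed all the finite times in the data, and let $X^{(i)}$ be the observed covariates. Put
$$B=\max_i\sup_{s\le\tau}|l(s,X^{(i)})|,$$
where $s$ ranges over $[0,\tau]$. On this interval, the hazard $\lambda$ of each subject lies between $\lambda_0e^{-B}/2$ and $\lambda_0$, and its survival function lies between $e^{-\Lambda_0(\tau)}$ and $1$. Each factor of the likelihood $\mathcal L$ has the form $\lambda(u)S(u)$, $S(u)$ or $\int_u^v\lambda S$. Hence, with a constant depending on the data,
$$-C(1+B)\le\log\mathcal L\le C .$$

The posterior predictive survival function is $\mathbf E[\mathcal LS_X(t)]/\mathbf E\mathcal L$. The upper bound on $\mathcal L$ gives $H_{\rm post}\ge H-C'$, so all lower bounds on $H$ carry over.

For the upper bounds, repeat the derivation of (1) with $\mathcal LS_X(t)$ in place of $S(t)$. Under $\mathbf Q$, each $l_j(s)$ is shifted by $\mathbf E[Zl_j(s)]$, which is at most $\sqrt{\kappa_j(0)\operatorname{Var}(Z)}$ in modulus. The supremum of a continuous Gaussian process on $[0,\tau]$ is integrable, so
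$$\mathbf E_{\mathbf Q}\log\mathcal L\ge-C'\big(1+\sqrt{\operatorname{Var}(Z)}\big).$$
Thus (1) holds for $H_{\rm post}$ with an additional term $O(1+\sqrt{\operatorname{Var}(Z)})$. This term is $o(t^\alpha)$ in proposition 5.1 and $O(\sqrt t\log t)$ in appendix C, so it changes neither bound. Taking $Z=0$ gives $H_{\rm post}\le\Lambda_0/2+O(1)$, which completes the case of proposition 1.2. ∎
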